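\documentclass[12pt]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[When fortune favors the small]{When fortune favors the small: \\ The small-schools phenomenon without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Small schools are overrepresented among the schools with the highest average test scores.
Evans, Rivest and Stark proved that if three or more schools draw their students
independently from one normal population, then the chance of coming first decreases with size.
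Their argument rests on symmetry, and the conclusion can fail for skewed scores.

We prove that if the scores have any log-concave density, then of two schools of different
sizes, each with at least $200$ students, the smaller is strictly more likely to come first,
provided some third school also has at least $200$ students.
The number and sizes of the remaining schools are arbitrary.
The same holds, with another threshold, for any density within a constant factor of a
log-concave one.

We also locate the moment condition on which the phenomenon depends.
For nonnegative scores with a square-integrable density and a fixed number $n \ge 3$ of schools,
the ordering holds for all sufficiently large sizes if and only if the \emph{third} moment is finite.
Thus, although the phenomenon is usually explained by comparing variances,
a finite variance does not guarantee it.
Examples show that the ordering can fail at arbitrarily large sizes for pass/fail scores,
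or if first place is replaced by a place in the top two.
\end{abstract}

\maketitle

\section{Introduction}

Lists of the best schools, the safest cities and the counties with the most cancer tend to be
headed by small units \cite{Wai07,GP99}.
The usual explanation is that an average of $N$ observations has a standard deviation
proportional to $N^{-1/2}$, so small units stray furthest from the common mean.
This suggests a definite prediction: if all schools draw from the same population,
then the smaller of two schools is more likely to have the highest average in the state.

To state the prediction precisely, let $\xi, \xi_1, \xi_2, \ldots$ be independent and identically
distributed (IID) scores with density $f$. Let $M_N := (\xi_1 + \cdots + \xi_N)/N$,
and let $F_N$ be the distribution function of $M_N$.
There are $n \ge 3$ schools, of sizes $N_1, \ldots, N_n$.
Their averages $Z_1, \ldots, Z_n$ are independent, and $Z_k$ has distribution function $F_{N_k}$.
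Writing $\vee$ for maximum and $\wedge$ for minimum, put
\[
p_k := \bP\Big\{Z_k > \bigvee_{\ell \ne k} Z_\ell\Big\}.
\]
This is a choice model of the kind introduced by Thurstone \cite{Thu27}.
The prediction is that $N_i < N_j$ implies $p_i > p_j$.

Evans, Rivest and Stark \cite[Proposition~2.1]{ERS} proved this for normal scores.
They also proved \cite[Corollary~4.1]{ERS} that $p_1 \ge \cdots \ge p_n$ whenever the $Z_k$ are
independent and symmetric about zero and $|Z_k|$ is stochastically decreasing in $k$.
By Proschan's peakedness theorem \cite{Pro65}, that result covers averages of any sizes from a
symmetric log-concave population.
We know of no earlier theorem that orders the $p_k$ for skewed populations.
Related work treats exact formulae in the Gaussian case \cite{KS25},
winning probabilities as the number of competitors grows \cite{DR24,ZMM26},
and crossings of the distribution functions of averages of gamma variables \cite{BDHP87,Yu17}.

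It is natural to hope that the central limit theorem takes care of skewed populations,
but there are three obstacles.
First, for three normal schools of sizes $N$, $N$ and $N+1$, the $p_k$ differ by an amount
of order $N^{-1}$, while the error of the normal approximation has order $N^{-1/2}$.
Second, when the sizes are very different, the effect of skewness can be as large as the effect of variance.
Third, when there are many schools, the contest is decided far out in the tails.

\emph{This paper establishes the exact ordering of the $p_k$ for broad classes of skewed
populations, and identifies the moment condition that it requires.}

Theorem~\ref{T:logconcave} says that if $f$ is log-concave, $200 \le N_i < N_j$, and some third
school has at least $200$ students, then $p_i > p_j$.
The threshold depends on neither the population nor the number of schools.
A threshold independent of the number of schools also exists for every density within a constant
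factor of a log-concave one.
Theorem~\ref{T:third} concerns square-integrable densities whose lower tail has a finite third moment,
as it does when scores are nonnegative.
It says that, for each fixed $n \ge 3$, the ordering holds for all sufficiently large sizes
exactly when the upper tail also has a finite third moment.

The proofs of the ordering have three ingredients.
We bound the \emph{change} in the error of the normal approximation when one student is added.
We reduce a contest among $n$ schools to a contest among three, by means of a monotone lower bound
on the advantage of the smaller school.
To handle arbitrarily many schools, we apply the error bounds to all exponential tilts of the population.

The paper is organized as follows.
Section~\ref{S:example} shows how the ordering fails for exponential scores.
Section~\ref{S:main} states the two theorems and proves the comparison on which both rest.
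Their proofs are completed in Sections~\ref{S:logconcave} and~\ref{S:third}.
Section~\ref{S:applications} gives applications and counterexamples.
The Gaussian computations are in Appendix~\ref{A:Gaussian}, and the Fourier estimates are in
Appendix~\ref{A:Fourier}.

\section{Motivating exponential example}
\label{S:example}

The $p_k$ are unchanged by an increasing affine transformation of the scores.
Call $\xi$, or $f$, \emph{standardized} if $\bE[\xi] = 0$ and $\bE[\xi^2] = 1$.

Suppose for the moment only that $\bE[\xi] = 0$, and put
\[
A_N := \bP\{M_N < 0\} - \bP\{M_N > 0\}.
\]
Let $G$ be the distribution function of $Z_3 \vee \cdots \vee Z_n$.
Fix $N_1 = a$ and $N_3, \ldots, N_n$. By the law of large numbers,
\begin{equation}
\label{E:limit}
\begin{split}
\lim_{N_2 \to \infty} (p_1 - p_2)
&= \bE[G(M_a); \, M_a > 0] - G(0) \bP\{M_a < 0\} \\
&= \bE[G(M_a^+) - G(0)] - G(0) A_a.
\end{split}
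\end{equation}
The first term on the last line is what the smaller school gains from its variability.
The second is what it loses if its average is usually below the mean.
If $\xi$ is standardized and has a density and a finite third moment $\kappa := \bE[\xi^3]$,
then the Edgeworth expansion \cite[Section~XVI.4]{Fel71} gives
\begin{equation}
\label{E:Edgeworth}
A_N = \frac{\kappa + o(1)}{3\sqrt{2\pi N}}.
\end{equation}
So the gain and the loss can both have order $a^{-1/2}$.

\begin{proposition}
\label{P:exponential}
Suppose that $n = 3$ and the scores are exponentially distributed.
\begin{itemize}
\item[(i)] If $(N_1, N_2, N_3) = (3,3,4)$, then $p_3 > p_1 = p_2$.
\item[(ii)] If $N_3 = 1$, $N_1$ is sufficiently large, and $N_2$ is sufficiently large given $N_1$,
then $p_2 > p_1$.
\end{itemize}
\end{proposition}

\begin{proof}
In (i),
\[
\begin{split}
p_3 &= \int_0^\infty \Big(1 - e^{-3x}\big(1 + 3x + \tfrac92 x^2\big)\Big)^2 \, \frac{4^4 x^3 e^{-4x}}{6} \, dx \\
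&= 1 - \frac{114176}{117649} + 0.3056896 = 0.3352\ldots > \frac13.
\end{split}
\]
In (ii), standardize, so that $\kappa = 2$ and $G(x) = 1 - e^{-1-x}$ for $x \ge -1$.
Then $G(x) - G(0) \le x/e$ for $x \ge 0$, and $\bE[M_a^+] \sim (2\pi a)^{-1/2}$.
The limit in \eqref{E:limit} is therefore at most
\[
\frac{e^{-1} - \frac23(1 - e^{-1}) + o(1)}{\sqrt{2\pi a}},
\]
which is negative for large $a$ because $e > 5/2$.
\end{proof}

\section{Main theorems}
\label{S:main}

\begin{theorem}
\label{T:logconcave}
For each $K \ge 1$ there is an integer $m(K)$, with $m(1) = 200$, that has the following property.
Suppose that:
\begin{itemize}
\item $K^{-1} g \le f \le K g$ for some log-concave probability density $g$;
\item $m(K) \le N_i < N_j$;
\item $N_k \ge m(K)$ for at least one $k \notin \{i,j\}$.
\end{itemize}
Then $p_i > p_j$.
In particular, if $f$ is log-concave, $n \ge 3$ and $200 \le N_1 < \cdots < N_n$, then
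$p_1 > p_2 > \cdots > p_n$.
\end{theorem}

\begin{theorem}
\label{T:third}
Fix $n \ge 3$. Suppose that $\int f^2 < \infty$ and $\bE[(\xi^-)^3] < \infty$.
The following are equivalent.
\begin{itemize}
\item[(i)] There is an $m$ such that $p_i > p_j$ whenever all $n$ sizes are at least $m$ and $N_i < N_j$.
\item[(ii)] There is an $m$ such that $p_i \ge p_j$ whenever all $n$ sizes are at least $m$ and $N_i < N_j$.
\item[(iii)] $\bE[(\xi^+)^3] < \infty$.
\end{itemize}
\end{theorem}

\begin{remark}
By Proposition~\ref{P:exponential}, the number $200$ cannot be replaced by $3$, and the hypothesis
on a third school cannot be dropped.
The hypotheses of Theorem~\ref{T:logconcave} are preserved when $\xi$ is replaced by $-\xi$,
so under them the smaller school is also more likely to come last.
\end{remark}

For the rest of this section $f$ is standardized.
Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and set
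\[
\Phi_\sigma(x) := \Phi(x/\sigma), \quad
\tau_N := N^{-1/2}, \quad
R_N := F_N - \Phi_{\tau_N}, \quad
\hat f(u) := \bE[e^{iu\xi}].
\]
We use error bounds of the form
\begin{equation}
\label{E:bounds}
\begin{gathered}
\|R_N\|_\infty \le c_0 \tau_N, \qquad
\|R_N - R_{N+1}\|_\infty \le c_1 (\tau_N - \tau_{N+1}), \\
\|R_N'\|_\infty \le c_2,
\end{gathered}
\end{equation}
and
\begin{equation}
\label{E:local}
\frac1\pi \int_0^\infty \Big| \hat f(u)^N (1 - \hat f(u)) - \frac{u^2}{2} e^{-Nu^2/2} \Big| \, du
\le c_3 \tau_N^4.
\end{equation}
The second bound in \eqref{E:bounds} has order $N^{-3/2}$.
It is the one that separates schools whose sizes differ by a single student.
The next result is proved in Appendix~\ref{A:Fourier}.

\begin{proposition}
\label{P:bounds}
Let $f$ be standardized.
\begin{itemize}
\item[(i)] If $\bE|\xi|^3 \le B$ and $\int f^2 \le B$, then \eqref{E:bounds} and \eqref{E:local}
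hold for all $N \ge 2$, with constants that depend only on $B$.
\item[(ii)] If $f$ is log-concave, then $|\bE[\xi^3]| \le 2$, $\bE|\xi|^3 \le 3$ and $\int f^2 \le \frac12$.
Moreover, \eqref{E:bounds} and \eqref{E:local} hold for all $N \ge 200$ with
\[
c_0 = 0.18, \qquad c_1 = 0.7, \qquad c_2 = 0.28, \qquad c_3 = 1.05.
\]
\end{itemize}
\end{proposition}

Label the schools to be compared $1$ and $2$, and write
\[
a := N_1 < b := N_2, \qquad \alpha := \tau_a, \qquad \beta := \tau_b, \qquad \Delta := F_b - F_a.
\]
If the best of the other averages is $t$, then the advantage of the smaller school is
\[
D(t) := \bP\{Z_1 > Z_2 \vee t\} - \bP\{Z_2 > Z_1 \vee t\}.
\]
Substituting $F_a = F_b - \Delta$ and integrating by parts gives
\begin{equation}
\label{E:D}
D(t) = \int_t^\infty (F_b \, dF_a - F_a \, dF_b)
= \Delta(t) F_b(t) + 2 \int_t^\infty \Delta \, dF_b.
\end{equation}
Let $D^\circ$ and $\Delta^\circ$ be the same functions for standard Gaussian scores. Thus
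\begin{equation}
\label{E:Delta0}
\Delta^\circ(x) = \Phi_\beta(x) - \Phi_\alpha(x)
= \int_\beta^\alpha \frac{x}{\tau} \, \phi\Big(\frac{x}{\tau}\Big) \, \frac{d\tau}{\tau}.
\end{equation}
The following properties are checked in Appendix~\ref{A:Gaussian}.

\begin{proposition}
\label{P:Gaussian}
For $\alpha > \beta > 0$ and $\gamma > 0$:
\begin{itemize}
\item[(i)] $D^\circ$ is nonnegative on $\bR$ and nondecreasing on $(-\infty, 0]$;
\item[(ii)] $\int D^\circ(t) \, dt \le (\alpha - \beta)/\sqrt{\pi}$;
\item[(iii)] $\int D^\circ \, d\Phi_\gamma \ge (\alpha - \beta)/(2\pi\sqrt{\alpha^2 + \gamma^2})$;
\item[(iv)] $D^\circ(t) \ge (\alpha - \beta)/(10\alpha)$ for $0 \le t \le \alpha/7$.
\end{itemize}
\end{proposition}

We can now make the basic comparison.

\begin{proposition}
\label{P:comparison}
Suppose that \eqref{E:bounds} holds for all $N \ge m$, and that $m \le a < b$ and $N_3 \ge m$. Put
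\[
\Gamma := (c_0 + c_1)\Big(\frac32 + 2 c_0 \tau_m\Big), \qquad
\eta := \frac{\sqrt m}{2\sqrt2 \, \pi} - \frac{c_2}{\sqrt\pi} - \Gamma,
\]
and $T := \bigvee_{k \ge 4} Z_k$, with $T := -\infty$ if $n = 3$. Then
\begin{equation}
\label{E:positive_t}
D(t) \ge D^\circ(t) - \Gamma (\alpha - \beta), \qquad t \ge 0,
\end{equation}
and
\begin{equation}
\label{E:comparison}
p_1 - p_2 \ge \eta \, (\alpha - \beta) \, \bP\{T \le 0\} + \bP\{T > 0\} \inf_{t > 0} D(t).
\end{equation}
\end{proposition}

\begin{proof}
Subtract the Gaussian case of \eqref{E:D} from \eqref{E:D} and integrate by parts:
\[
\begin{split}
D(t) - D^\circ(t)
&= \Big[(R_b - R_a)(t) F_b(t) + 2 \int_t^\infty (R_b - R_a) \, dF_b\Big] \\
&\quad - \Big[\Delta^\circ(t) R_b(t) + 2 \int_t^\infty R_b \, d\Delta^\circ\Big].
\end{split}
\]
Telescoping gives $\|R_b - R_a\|_\infty \le c_1(\alpha - \beta)$, so the first bracket has absolute value
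at most $c_1 (\alpha - \beta)(2 - F_b(t))$.

By \eqref{E:Delta0}, the total variation of $\Delta^\circ$ on each of $(-\infty, 0]$ and $[0, \infty)$ is at most
\[
2\phi(1) \log(\alpha/\beta) \le \frac{\alpha - \beta}{2\beta}.
\]
Also $\Delta^\circ(-\infty) = \Delta^\circ(0) = 0$, so $|\Delta^\circ(t)|$ is at most the variation on
$(-\infty, t]$, and for $t \ge 0$ it is at most the variation on $[0,t]$.
Since $\|R_b\|_\infty \le c_0 \beta$, the second bracket has absolute value at most $c_0(\alpha - \beta)$
for $t \ge 0$ and at most $2c_0(\alpha - \beta)$ for $t < 0$.
Hence $D \ge L := D^\circ - (\alpha - \beta) H$, where
\[
H(t) := c_1 (2 - F_b(t)) + c_0 (1 + \ind\{t < 0\}).
\]
For $t \ge 0$ we have $F_b(t) \ge \frac12 - c_0 \tau_m$, so $H(t) \le \Gamma$.
This proves \eqref{E:positive_t}.

The function $H$ is nonincreasing, so $L$ is nondecreasing on $(-\infty, 0]$ by
Proposition~\ref{P:Gaussian}(i).
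On the event $\{T \le 0\}$, either $Z_3 \vee T = Z_3$ or $Z_3 < T \le 0$.
In both cases $L(Z_3 \vee T) \ge L(Z_3)$. Therefore
\[
p_1 - p_2 = \bE[D(Z_3 \vee T)]
\ge \bP\{T \le 0\} \, \bE[L(Z_3)] + \bP\{T > 0\} \inf_{t > 0} D(t).
\]

It remains to bound $\bE[L(Z_3)]$. Put $\gamma := \tau_{N_3}$.
By the third bound in \eqref{E:bounds} and Proposition~\ref{P:Gaussian}(i)--(iii),
\[
\bE[D^\circ(Z_3)] \ge \int D^\circ \, d\Phi_\gamma - c_2 \int D^\circ(t) \, dt
\ge (\alpha - \beta) \Big(\frac{\sqrt m}{2\sqrt2 \, \pi} - \frac{c_2}{\sqrt\pi}\Big).
\]
Moreover, $\bP\{Z_3 < 0\} \le \frac12 + c_0 \tau_m$ and
\[
\bE[F_b(Z_3)] = \frac12 + \bE[R_b(Z_3)] - \int R_{N_3} \, d\Phi_\beta \ge \frac12 - 2 c_0 \tau_m.
\]
So $\bE[H(Z_3)] \le \Gamma$, and \eqref{E:comparison} follows.
\end{proof}

\section{Log-concave populations}
\label{S:logconcave}

To obtain a threshold that does not depend on $n$, we must show that $D(t) \ge 0$ for all $t > 0$.
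An additive error bound cannot do this for large $t$.
We use the classical method of exponential tilting, as in \cite{BR60}.

\begin{proposition}
\label{P:tails}
Suppose that $f$ is standardized and $K^{-1} g \le f \le K g$ for a log-concave probability density $g$.
There is an $m$ depending only on $K$, equal to $200$ when $K = 1$, such that
\[
F_{N+1}(x) \ge F_N(x) \qquad \text{for all } N \ge m \text{ and } x \ge \tau_N/7.
\]
\end{proposition}

\begin{proof}
Put $\Lambda(\theta) := \log \bE[e^{\theta\xi}]$ and $\theta^* := \sup\{\theta : \Lambda(\theta) < \infty\}$.
Log-concave densities have exponentially decaying tails, so $\theta^* > 0$.
For $0 \le \theta < \theta^*$, the density $f_\theta(x) := e^{\theta x - \Lambda(\theta)} f(x)$ has mean
$\Lambda'(\theta)$, variance $\sigma_\theta^2 := \Lambda''(\theta)$ and third central moment $\Lambda'''(\theta)$.
The corresponding tilt $g_\theta$ of $g$ is log-concave, and
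\[
K^{-2} g_\theta \le f_\theta \le K^2 g_\theta.
\]
A variance is the least second moment about a point, so the variances of $f_\theta$ and $g_\theta$
agree within a factor $K^2$.
A third absolute central moment is at most $8$ times the third absolute moment about any point.
The first assertions of Proposition~\ref{P:bounds}(ii), applied to $g_\theta$, now show that the
standardized version of $f_\theta$ satisfies the hypotheses of Proposition~\ref{P:bounds}(i) with $B = 24K^5$.

Thus all the standardized tilts, including $f$ itself, satisfy \eqref{E:bounds} and \eqref{E:local}
for $N \ge 200$ with constants depending only on $K$.
Also $|\Lambda'''(\theta)| \le 2\nu \sigma_\theta^3$ for some $\nu \ge 1$ depending only on $K$.
Choose $m \ge 200$ so that
\begin{equation}
\label{E:m}
m \ge 144 \nu^2, \qquad c_1 \tau_m \le 0.056, \qquad c_3 \tau_m \le 0.085.
\end{equation}
When $K = 1$ the tilts are log-concave. We may then take $\nu = 1$ and the constants of
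Proposition~\ref{P:bounds}(ii), and $m = 200$ satisfies \eqref{E:m}.

Fix $N \ge m$. Suppose first that $\tau_N/7 \le x \le 2\tau_N$.
For $\tau \in [\tau_{N+1}, \tau_N]$ the ratio $z = x/\tau$ lies in $[1/7, \, 2.1]$, where $z\phi(z) \ge 0.056$.
By \eqref{E:Delta0} and \eqref{E:bounds},
\[
F_{N+1}(x) - F_N(x) \ge (0.056/\tau_N - c_1)(\tau_N - \tau_{N+1}) \ge 0.
\]

Now let $x > 2\tau_N$. We may assume that $x$ is less than the upper endpoint of the support of $f$.
If $\theta^* = \infty$, then $\Lambda'(\theta)$ tends to that endpoint as $\theta \to \infty$.
If $\theta^* < \infty$, then $e^{\theta^* y} g(y)$ is nondecreasing in $y$ by log-concavity,
so $\Lambda$ and $\Lambda'$ tend to infinity at $\theta^*$.
In either case $x = \Lambda'(\theta)$ for some $\theta \in (0, \theta^*)$.
Put $\lambda := \theta \sigma_\theta$.

The derivative of $1/\sigma_s$ is $-\Lambda'''(s)/(2\sigma_s^3)$, so $|1/\sigma_s - 1| \le \nu s$.
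If $\nu\theta < 1$, this gives $x = \int_0^\theta \sigma_s^2 \, ds \le \theta/(1 - \nu\theta)$.
Hence $\theta \ge x/(1 + \nu x)$, an inequality that is trivial if $\nu\theta \ge 1$. It follows that
\begin{equation}
\label{E:lambda}
\lambda \ge \frac{\theta}{1 + \nu\theta} \ge \frac{x}{1 + 2\nu x}
\ge \frac{2\tau_N}{1 + 4\nu\tau_N} \ge \frac32 \tau_N.
\end{equation}

Let $S_r$ be the sum of $r$ IID variables whose density $h$ is the standardized version of $f_\theta$.
For $r \ge 2$, a change of measure and Fourier inversion give $1 - F_r(x) = e^{-rI} J_r$, where
$I := \theta x - \Lambda(\theta) \ge 0$ and
\[
J_r := \bE[e^{-\lambda S_r}; \, S_r > 0]
= \frac{1}{2\pi} \int_{-\infty}^\infty \frac{\hat h(u)^r}{\lambda + iu} \, du.
\]
It suffices to show that $J_N \ge J_{N+1}$.
Apply \eqref{E:local} to $h$, use $|\lambda + iu| \ge \lambda$, and write $z := \lambda/\tau_N$. Then
\[
\begin{split}
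J_N - J_{N+1}
&\ge \frac{1}{4\pi} \int_{-\infty}^\infty \frac{\lambda u^2 e^{-Nu^2/2}}{\lambda^2 + u^2} \, du
- \frac{c_3 \tau_N^4}{\lambda} \\
&= \frac{\tau_N^3}{\lambda}
\Big[\frac{\phi(0)}{2} \int_{-\infty}^\infty \frac{z^2}{z^2 + y^2} \, y^2 \phi(y) \, dy - c_3 \tau_N\Big].
\end{split}
\]
The probability density $y^2\phi(y)$ has second moment $3$.
By Jensen's inequality and \eqref{E:lambda}, the last integral is at least $z^2/(z^2 + 3) \ge 3/7$.
Since $3\phi(0)/14 > 0.085$, the bracket is positive by \eqref{E:m}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:logconcave}]
Standardize $f$, and relabel $i, j, k$ as $1, 2, 3$.
Take $m$ and the constants from the proof of Proposition~\ref{P:tails}.
Increase $m$ if necessary so that
\[
\Gamma \le \sqrt m/10 \qquad \text{and} \qquad \eta > 0.
\]
The resulting $m$ depends only on $K$. When $K = 1$ no increase is needed, because for $m = 200$
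\[
\Gamma < 1.343 < \frac{\sqrt{200}}{10}, \qquad \eta > \frac5\pi - 0.158 - 1.343 > 0.09.
\]

Summing Proposition~\ref{P:tails} over $a \le N < b$ gives $\Delta \ge 0$ on $[\alpha/7, \infty)$.
By \eqref{E:D}, $D \ge 0$ there.
For $0 \le t \le \alpha/7$, inequality \eqref{E:positive_t} and Proposition~\ref{P:Gaussian}(iv) give
\[
D(t) \ge (\alpha - \beta)(\sqrt a/10 - \Gamma) \ge 0.
\]
Hence \eqref{E:comparison} yields $p_1 - p_2 \ge \eta(\alpha - \beta)\bP\{T \le 0\}$.
This is positive, because $Z_4, \ldots, Z_n$ are independent and have mean zero.
\end{proof}

\begin{remark}
The proof uses only that $T$ is independent of $(Z_1, Z_2, Z_3)$ and that $\bP\{T \le 0\} > 0$.
The remaining schools may therefore be dependent on one another and may draw from other populations,
as long as there is a positive chance that none of them exceeds the mean of $f$.
\end{remark}

\section{The third moment}
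\label{S:third}

Sufficiency of the third moment follows quickly from Proposition~\ref{P:comparison}.
For necessity, we show that the loss in \eqref{E:limit} is not bounded by any multiple of the gain.
This is akin to Ibragimov's converse to the Berry--Esseen theorem \cite{Ibr66}, but we need a
one-sided statement at a single point, and we do not assume a finite variance.
We obtain it by summing over $N$, in the spirit of Spitzer \cite{Spi60} and Ros\'en \cite{Ros62}.

\begin{proof}[Proof of Theorem~\ref{T:third}]
Assume (iii) and standardize $f$. Proposition~\ref{P:bounds}(i) applies.
Take $m$ so large that $c_0 \tau_m \le 1/6$ and $\eta > 0$.
If all sizes are at least $m$, then $\bP\{T \le 0\} \ge 3^{3-n}$.
For $N_1 < N_2$, Propositions~\ref{P:Gaussian}(i) and~\ref{P:comparison} give
\[
p_1 - p_2 \ge (\alpha - \beta)(3^{3-n} \eta - \Gamma).
\]
As $m \to \infty$, $\Gamma$ stays bounded and $\eta \to \infty$. This proves (i), and (i) implies (ii).

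Now suppose that $\bE[(\xi^+)^3] = \infty$. Fix $m \ge 2$ and take $N_3 = \cdots = N_n = m$.
We find $N_2 > N_1 \ge m$ with $p_2 > p_1$.
If $\bE[\xi^+] = \infty$, then $p_2 \to 1$ as $N_2 \to \infty$ with $N_1 = m$, and we are done.
Otherwise we may assume that $\bE[\xi] = 0$.
Since $f$ is square-integrable, $M_m$ has a bounded density.
So $G = F_m^{n-2}$ is Lipschitz, and $G(0) > 0$. By \eqref{E:limit}, it suffices to prove that
\begin{equation}
\label{E:unbounded}
\sup_{N \ge 1} \frac{A_N}{\bE|M_N|} = \infty.
\end{equation}

For $u > 0$ and $k = 2, 3$, put
\[
Q_k(u) := \bE\big[|u\xi|^k \wedge |u\xi|\big].
\]
By monotone convergence, $Q_3(u)/u^3 \to \infty$ as $u \downarrow 0$.
For $y \ge 0$ we have $(y^2 \wedge y)^2 = y \, (y^3 \wedge y)$.
The Cauchy--Schwarz inequality therefore gives, for every $\ell > 0$,
\[
Q_2(u) \le u^2 \ell^2 + \big(u \, Q_3(u) \, \bE[|\xi|; \, |\xi| > \ell]\big)^{1/2}.
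\]
Divide by $(uQ_3(u))^{1/2}$, let $u \downarrow 0$, and then let $\ell \to \infty$. We obtain
\begin{equation}
\label{E:ratio}
\lim_{u \downarrow 0} \frac{u \, Q_3(u)}{Q_2(u)^2} = \infty.
\end{equation}

Because $\bE[\xi] = 0$, we have $|1 - \hat f(u)| \le 2Q_2(u)$.
Because $y - \sin y \ge (y^3 \wedge y)/7$ for $y \ge 0$, there is a $u_1 > 0$ such that for $0 < u \le u_1$
\[
-\Im \hat f(u) = \bE[u\xi - \sin u\xi]
\ge \tfrac17 Q_3(u) - u^3 \bE[(\xi^-)^3] \ge \tfrac18 Q_3(u).
\]
The inversion formula gives $A_N = -\frac2\pi \int_0^\infty \Im(\hat f(u)^N) \, du/u$. Hence, for $0 < z < 1$,
\begin{equation}
\label{E:Abel}
\sum_{N \ge 1} z^N A_N
= \frac2\pi \int_0^\infty \frac{-z \Im \hat f(u)}{|1 - z \hat f(u)|^2} \, \frac{du}{u}.
\end{equation}
The interchange of sum and integral is justified by
$|\Im(\hat f(u)^N)| \le (Nu \, \bE|\xi|) \wedge |\hat f(u)|$ and the square-integrability of $\hat f$.

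The integral over $(u_1, \infty)$ is bounded uniformly in $z$, since $\sup_{u \ge u_1} |\hat f(u)| < 1$.
On $(0, u_1]$ the integrand is nonnegative.
For small $s > 0$, take $\varepsilon := Q_2(s)$ and $z := 1 - \varepsilon$.
On $[s/2, s]$ we have $|1 - z\hat f(u)| \le 3\varepsilon$ and $Q_3(u) \ge Q_3(s)/8$.
So there are constants $c, C > 0$ such that, for all small $s$,
\begin{equation}
\label{E:lower}
\sum_{N \ge 1} z^N A_N \ge c \, \frac{Q_3(s)}{Q_2(s)^2} - C.
\end{equation}

On the other hand, split each $\xi_i$ according to whether $|\xi_i| \le 1/s$, and center the two parts.
This gives
\[
\bE|M_N| \le \big(N^{-1} \bE[\xi^2; \, |\xi| \le 1/s]\big)^{1/2} + 2 \bE[|\xi|; \, |\xi| > 1/s]
\le \frac{\sqrt{\varepsilon/N} + 2\varepsilon}{s}.
\]
Since $\sum_{N \ge 1} z^N N^{-1/2} \le \sqrt{\pi/\varepsilon}$ and $\sum_{N \ge 1} z^N \le 1/\varepsilon$,
\begin{equation}
\label{E:upper}
\sum_{N \ge 1} z^N \bE|M_N| \le 4/s.
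\end{equation}
By \eqref{E:ratio}, the ratio of the sum in \eqref{E:lower} to the sum in \eqref{E:upper} tends to
infinity as $s \downarrow 0$. This proves \eqref{E:unbounded}.
\end{proof}

\section{Applications and counterexamples}
\label{S:applications}

\subsection{Test scores and incomes}

The threshold $200$ applies to the exponential, Gumbel and truncated normal distributions, and to
the gamma, Weibull and beta distributions with shape parameters at least $1$.

The case $K > 1$ of Theorem~\ref{T:logconcave} allows multimodal populations.
It covers every density on an interval that is bounded above and away from zero, with $g$ uniform.
It also covers every finite mixture of normal densities. Indeed, let $\sigma^2$ be the largest component
variance, and let $I$ be the convex hull of the means of the components with that variance.
Then we may take $g(x)$ proportional to $\exp(-\operatorname{dist}(x, I)^2/2\sigma^2)$.

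For a heavy-tailed example, rank $n \ge 3$ towns by average income, where incomes have the Pareto density
$r x^{-r-1}$ on $(1, \infty)$.
By Theorem~\ref{T:third}, smaller towns are favored at all sufficiently large sizes if and only if $r > 3$.
For $2 < r \le 3$ the averages are asymptotically normal with variance proportional to $1/N$,
and yet reversals occur among arbitrarily large towns.
The reversals that we construct involve towns of very different sizes.

\subsection{Honor rolls}

The theorems are specific to first place.
Suppose that $f$ is standardized with a finite third moment $\kappa > 0$, and that the top $k$ schools
are honored, where $2 \le k \le n-2$.
Let $N_3 = \cdots = N_n \to \infty$.
For $i = 1, 2$, the chance that school $i$ is honored tends to $\bP\{Z_i > 0\} = (1 - A_{N_i})/2$.
By \eqref{E:Edgeworth}, $A_N$ is eventually positive and tends to zero.
So there are arbitrarily large sizes $N_1 < N_2 < N_3 = \cdots = N_n$ for which school~$2$ is more
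likely to be honored than school~$1$. This happens even for exponential scores.

\subsection{Pass/fail scores}

Some smoothness is needed even in the symmetric case.
Let each student pass with probability $\frac12$, and break ties between schools uniformly at random.
Take $n \ge 3$, $N_1 = \cdots = N_{n-1} = a$ and $N_n = a+1$.
Without its last student, school $n$ would win with probability $1/n$.

Let $U$ be the number of passes among its first $a$ students, and let $V$ be the largest number of
passes at another school. If $U \ne V$, the extra student does not affect whether school $n$ wins.
If $U = V < a$, school $n$ now wins with conditional probability at least $\frac12$.
Before, it won with conditional probability $1/r$, where $r \ge 2$ is the number of tied schools. Hence
\[
p_n - \frac1n \ge \Big(\frac12 - \frac1n\Big) \Big[\binom{a}{\lfloor a/2 \rfloor} 2^{-a}\Big]^n - 2^{-a}.
\]
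This is positive for all large $a$, and then the largest school is the most likely winner.

\subsection{Very many schools}

The threshold in Theorem~\ref{T:third} must in general depend on $n$, even for a bounded density
with tails lighter than Gaussian.
Let $\xi = U + V$, where $U$ is uniform on $[0,1]$ and $V$ is independent of $U$.
Let $V = k!$ with probability $q_k := \exp(-(k!)^3)$ for each $k \ge 2$, and $V = 0$ otherwise.
Fix any $a$. Take $N_1 = a$, $N_2 = a+1$, and $\lceil q_k^{-3/2} \rceil$ further schools of size $a+2$,
and let $k \to \infty$.

Call a score \emph{high} if it is at least $k!$. Other scores are at most $(k-1)! + 1 = o(k!)$.
With probability $1 - o(q_k)$ one of the further schools has a high score, and then no school without
a high score can win. So $p_1 \le (a + o(1)) q_k$.
With probability $1 - o(1)$, school~$1$ has no high score, and no further school has two high scores or a
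score of $(k+1)!$ or more. All their averages are then at most $(1 + o(1)) k!/(a+2)$, and school~$2$ wins
if it has a high score. So $p_2 \ge (a + 1 - o(1)) q_k$, which exceeds $p_1$ for large $k$.

\section{Discussion and Conclusions}

In a right-skewed population a small school gains from its variability, but loses because its
average usually falls below the mean.
For log-concave scores, the gain prevails among schools with at least $200$ students,
as soon as there are three such schools.
For nonnegative scores with a square-integrable density and a fixed number $n \ge 3$ of schools,
it prevails at all large sizes exactly when the third moment is finite.

We have not found the best threshold for log-concave scores. Our results place it between $4$ and $200$,
and we expect it to be near the lower end.
We also do not know whether the hypothesis of a third large school can be dropped for log-concave
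scores when $n \ge 4$, or what replaces Theorem~\ref{T:third} when the lower tail has an infinite third moment.
For counts, such as cancer cases, it would be useful to know how far apart two sizes must be for the
ordering to survive the effect of ties.

\appendix

\section{The Gaussian advantage}
\label{A:Gaussian}

We prove Proposition~\ref{P:Gaussian}.
Let $X$ and $Y$ be independent centered Gaussian variables with standard deviations $\alpha$ and $\beta$.

(i) The function $r := \phi/\Phi$ is positive and decreasing, so for $t \le 0$
\[
(D^\circ)'(t) = \Phi_\alpha(t) \Phi_\beta(t)
\Big[\frac{r(t/\beta)}{\beta} - \frac{r(t/\alpha)}{\alpha}\Big] \ge 0.
\]
Also $D^\circ(-\infty) = 0$. For $t \ge 0$, nonnegativity follows from \eqref{E:D} and \eqref{E:Delta0}.

(ii) Since $\bE[\sgn(X - Y)] = 0$,
\[
D^\circ(t) = \bE\big[\sgn(X - Y)(\ind\{X \vee Y > t\} - \ind\{0 > t\})\big].
\]
Integrate over $t$, write $X \vee Y = \frac12(X + Y + |X - Y|)$, and regress $X + Y$ on $X - Y$. This gives
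\[
\int D^\circ(t) \, dt
= \frac{\alpha^2 - \beta^2}{2(\alpha^2 + \beta^2)} \, \bE|X - Y|
= \frac{\alpha^2 - \beta^2}{\sqrt{2\pi(\alpha^2 + \beta^2)}} \le \frac{\alpha - \beta}{\sqrt\pi}.
\]

(iii) By the bivariate orthant formula, as in \cite[Appendix~A]{ERS},
$\int D^\circ \, d\Phi_\gamma = (\theta_1 - \theta_2)/2\pi$, where $\theta_1, \theta_2 \in (\pi/2, \pi)$ and
\[
\cos\theta_1 = \frac{-\alpha^2}{\sqrt{(\alpha^2 + \beta^2)(\alpha^2 + \gamma^2)}}, \qquad
\cos\theta_2 = \frac{-\beta^2}{\sqrt{(\alpha^2 + \beta^2)(\beta^2 + \gamma^2)}}.
\]
Thus
\[
\sin(\theta_1 - \theta_2)
= \frac{(\alpha^2 - \beta^2)\sqrt{\alpha^2\beta^2 + \alpha^2\gamma^2 + \beta^2\gamma^2}}
{(\alpha^2 + \beta^2)\sqrt{(\alpha^2 + \gamma^2)(\beta^2 + \gamma^2)}}
\ge \frac{\alpha(\alpha + \beta)}{\alpha^2 + \beta^2} \cdot \frac{\alpha - \beta}{\sqrt{\alpha^2 + \gamma^2}}.
\]
The first factor on the right is at least $1$. The sine is positive, so
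$\theta_1 - \theta_2 \ge \sin(\theta_1 - \theta_2)$.

(iv) Letting $\gamma \downarrow 0$ in (iii) gives $D^\circ(0) \ge (\alpha - \beta)/(2\pi\alpha)$.
On $[0, \infty)$, concavity of $\Phi$ gives $\Phi_\alpha - \frac12 \ge \frac\beta\alpha(\Phi_\beta - \frac12)$,
so $0 \le \Delta^\circ \le (\alpha - \beta)/(2\alpha)$ there. By \eqref{E:D}, for $0 \le t \le \alpha/7$,
\[
D^\circ(t) \ge D^\circ(0) - 2 \int_0^t \Delta^\circ \, d\Phi_\alpha
\ge \frac{\alpha - \beta}{\alpha} \Big(\frac{1}{2\pi} - \frac{\phi(0)}{7}\Big)
\ge \frac{\alpha - \beta}{10\alpha}.
\]
Here we used the form $D(t) = \Delta(t) F_a(t) + 2\int_t^\infty \Delta \, dF_a$ of \eqref{E:D},
which comes from substituting $F_b = F_a + \Delta$. \qed

\section{Adding one student}
\label{A:Fourier}

We prove Proposition~\ref{P:bounds} by treating the sample size as a real variable $s$.
Let $\psi := \log \hat f$ near $0$. For a frequency $v > 0$ write
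\[
\tau := s^{-1/2}, \qquad t := \tau v, \qquad u := v/s = \tau t.
\]
For integer $s$, the characteristic function of $M_s$ at $v$ is $\hat f(u)^s$. With $v$ fixed and $u$ small,
\begin{equation}
\label{E:derivative}
\partial_s e^{s\psi(u)} = (\psi(u) - u\psi'(u)) \, e^{s\psi(u)}.
\end{equation}
Note also that $\int_N^{N+1} \frac12\tau^3 \, ds = \tau_N - \tau_{N+1}$.
If $R$ is the distribution function of a finite signed measure with total mass zero and Fourier transform
$\delta$, then inversion gives
\begin{equation}
\label{E:inversion}
\|R\|_\infty \le \frac1\pi \int_0^\infty |\delta(v)| \, \frac{dv}{v}, \qquad
\|R'\|_\infty \le \frac1\pi \int_0^\infty |\delta(v)| \, dv.
\end{equation}
Finally, put $W := \xi_1 - \xi_2$. Then $\bE[W^2] = 2$ and $|\hat f(u)|^2 = \bE[\cos uW]$.
The density $h$ of $W$ is continuous, and
\[
\max h = h(0) = \int f^2 = \frac1\pi \int_0^\infty |\hat f(u)|^2 \, du.
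\]

\subsection*{Proof of (i)}
All constants here depend only on $B$.
On $[0,1]$ we have $|\hat f - 1| \le \frac12$ and hence $|\psi'''| \le C$.
So there is a $u_0 > 0$ such that, on $[0, u_0]$,
\[
\Re\psi \le -\frac{u^2}{4}, \qquad
\Big|\psi + \frac{u^2}{2}\Big| + \Big|\psi - u\psi' - \frac{u^2}{2}\Big| + \Big|1 - \hat f - \frac{u^2}{2}\Big| \le Cu^3.
\]
Put $\delta_s(v) := e^{s\psi(u)} - e^{-t^2/2}$. For $u \le u_0$, these bounds and \eqref{E:derivative} give
\[
|\delta_s| \le C\tau t^3 e^{-t^2/4}, \qquad
|\partial_s \delta_s| \le C\tau^3 (t^3 + t^5) e^{-t^2/4}.
\]
With $s = N$, the second bound also holds for the integrand in \eqref{E:local}.
Use \eqref{E:inversion}, writing $\delta_{N+1} - \delta_N = \int_N^{N+1} \partial_s \delta_s \, ds$.
The frequencies $v \le Nu_0$ then contribute amounts of the required orders to \eqref{E:bounds} and \eqref{E:local}.

At the remaining frequencies $u \ge u_0/2$, for both $s = N$ and $s = N+1$.
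For such $u$ and $0 < \varepsilon < 1$, the set of $x \in [-2,2]$ with $ux$ within $\varepsilon$ of
$2\pi\mathbb{Z}$ has length at most $C\varepsilon$.
Since $h \le B$, we can choose $\varepsilon$ so that $W$ lies in this set with probability at most $\frac14$.
As $\bP\{|W| \le 2\} \ge \frac12$, we get
\[
|\hat f(u)|^2 \le r^2 := 1 - \tfrac14(1 - \cos\varepsilon) < 1.
\]
Hence $\frac1\pi \int_{u_0/2}^\infty |\hat f|^N \, du \le B r^{N-2}$.
This and the corresponding Gaussian integrals are exponentially small in $N$, which completes the proof. \qed

\subsection*{Proof of (ii)}
Bubeck and Eldan \cite[Lemma~2]{BE14} proved that $\bE[X^3] \le 2(\bE[X^2])^{3/2}$ for every centered
log-concave $X$. Applied to $\pm\xi$, this gives $|\kappa| \le 2$, where $\kappa := \bE[\xi^3]$.

\emph{Step 1: comparison with the bilateral exponential.}
We use a standard sign-change argument; compare \cite{KPB61}.
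The density $h$ is even and log-concave, and it has the same variance as $h_0(x) := \frac12 e^{-|x|}$.
Unless $h = h_0$, the set of $x > 0$ where $h > h_0$ is a nonempty interval $(x_1, x_2)$.
Equality of the masses and second moments forces two sign changes, so $0 < x_1 < x_2 < \infty$.
In particular, $\int f^2 = h(0) \le \frac12$.

If $\chi$ is convex on $[0, \infty)$, subtract from it the affine function that agrees with it at
$x_1^2$ and $x_2^2$. This shows that
\[
\bE[\chi(W^2)] \le \int_0^\infty \chi(x^2) e^{-x} \, dx.
\]
Thus $2\bE[\xi^4] + 6 = \bE[W^4] \le 24$. So $\bE[\xi^4] \le 9$ and $\bE|\xi|^3 \le 3$. Also
\begin{equation}
\label{E:modulus}
1 - u^2 \le |\hat f(u)|^2 \le 1 - u^2 + u^4 \le e^{-0.9u^2}, \qquad 0 \le u \le 0.4.
\end{equation}

Since $h$ is nonincreasing on $[0, \infty)$, we have $\int_{\pi/2u}^\infty h(x) \cos ux \, dx \le 0$.
Taking the convex function $\chi(y) = \cos((u\sqrt y) \wedge \frac\pi2)$ therefore gives
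\[
|\hat f(u)|^2 \le \int_0^{\pi/2u} e^{-x} \cos ux \, dx = \frac{1 + u e^{-\pi/2u}}{1 + u^2}.
\]
The integral decreases in $u$, and it is less than $0.87$ at $u = 0.398$. Hence, for $N \ge 200$,
\begin{equation}
\label{E:high}
\begin{split}
&\frac1\pi \int_{0.398}^\infty \Big[|\hat f(u)|^N + \Big(1 + \frac{Nu^3}{3}\Big) e^{-Nu^2/2}\Big] \, du \\
&\qquad \le \tfrac12 (0.87)^{N/2 - 1} + 0.022 \, e^{-0.398^2 N/2}
\le 0.6 \, (0.87)^{N/2} \le 0.022 \, N^{-2}.
\end{split}
\end{equation}

\emph{Step 2: the Taylor remainder.}
Write $\psi(u) = -u^2/2 - i\kappa u^3/6 + \rho(u)$, and put $V := \xi_1 + \xi_2$. We have
\[
\hat f^2 \psi'' = -\tfrac12 \bE[W^2 e^{iuV}], \qquad \bE[W^2 V] = 2\kappa, \qquad
\bE[W^2 V^2] = 2\bE[\xi^4] - 2 \le 16.
\]
It follows that
\[
\hat f(u)^2 \rho''(u) = \bE\big[(1 - \tfrac12 W^2 + i\kappa u)(e^{iuV} - 1 - iuV)\big],
\]
and the right side has modulus at most $5u^2 + 2u^3$.
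By \eqref{E:modulus}, $|\rho''(u)| \le 7u^2$ on $[0, 0.4]$. On that interval, therefore,
\begin{equation}
\label{E:rho}
|\rho| \le \tfrac{7}{12} u^4, \qquad |\rho - u\rho'| \le \tfrac74 u^4.
\end{equation}

\emph{Step 3: the Edgeworth term.}
With $z := x/\tau$, put $P_s(x) := \frac{\kappa\tau}{6}(1 - z^2)\phi(z)$. Then
\[
\partial_\tau P_s = \frac\kappa6 (1 + 2z^2 - z^4)\phi(z), \qquad
\partial_x P_s = \frac\kappa6 (z^3 - 3z)\phi(z).
\]
Both are largest in absolute value at $z^2 = 3 - \sqrt6$, and
\begin{equation}
\label{E:first}
|P_s| \le 0.133\tau, \qquad |\partial_\tau P_s| \le 0.182, \qquad |\partial_x P_s| \le 0.184.
\end{equation}

\emph{Step 4: low frequencies.}
Let $s \ge 200$ and $u \le 0.4$. Put $w := \kappa\tau t^3/6$ and $y := 2\kappa u/3$, and now set
\[
\delta_s(v) := e^{s\psi(u)} - (1 - iw) e^{-t^2/2}.
\]
For integer $s$ this is the Fourier transform of $d(R_s - P_s)$. By \eqref{E:modulus} and \eqref{E:rho},
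\begin{equation}
\label{E:exp}
|e^{s\psi}| \le e^{-0.45t^2}, \qquad
|e^{s\psi} - e^{-t^2/2 - iw}| \le \tfrac{7}{12} \tau^2 t^4 e^{-0.45t^2}.
\end{equation}
Since $|e^{-iw} - 1 + iw| \le w^2/2$,
\[
|\delta_s| \le \tau^2 \big[\tfrac{7}{12} t^4 e^{-0.45t^2} + \tfrac{1}{18} t^6 e^{-t^2/2}\big].
\]
By \eqref{E:derivative},
\[
\begin{split}
\partial_s \delta_s
&= (\rho - u\rho') e^{s\psi} + \frac{u^2}{2}(1 + iy)\big(e^{s\psi} - e^{-t^2/2 - iw}\big) \\
&\quad + \frac{u^2}{2}\big[iy(e^{-iw} - 1) + (e^{-iw} - 1 + iw)\big] e^{-t^2/2}.
\end{split}
\]
As $|1 + iy| \le 17/15$, this gives
\[
|\partial_s \delta_s| \le \frac{\tau^4 t^2}{2}
\big[(\tfrac72 t^2 + \tfrac23 t^4) e^{-0.45t^2} + (\tfrac49 t^4 + \tfrac{1}{18} t^6) e^{-t^2/2}\big].
\]
Integrate over $0 < v \le 0.4s$, extend the Gaussian integrals to all $t > 0$, and use $\tau \le 200^{-1/2}$.
Term by term,
\begin{equation}
\label{E:low}
\begin{split}
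\frac1\pi \int |\delta_s| \, \frac{dv}{v}
&\le \frac{\tau^2}{\pi}(1.441 + 0.445) \le 0.043\tau, \\
\frac1\pi \int |\partial_s \delta_s| \, \frac{dv}{v}
&\le \frac{\tau^4}{2\pi}(8.642 + 7.316 + 3.556 + 2.667) \le 0.5 \cdot \frac{\tau^3}{2}, \\
\frac1\pi \int |\delta_s| \, dv
&\le \frac{\tau}{\pi}(2.855 + 1.045) \le 0.088.
\end{split}
\end{equation}

\emph{Step 5: the constants.}
Apply \eqref{E:inversion} to $R_N - P_N$ and to its increment from $N$ to $N+1$,
splitting the integrals at $v = 0.4N$.
Above that frequency $u \ge 0.398$ for both $s = N$ and $s = N+1$.
By \eqref{E:high}, the high frequencies contribute at most
\[
0.056 N^{-2} \le 0.001\tau_N, \qquad
0.111 N^{-2} \le 0.016(\tau_N - \tau_{N+1}), \qquad
0.022 N^{-1} \le 0.001
\]
to the three quantities in \eqref{E:bounds}.
Together with \eqref{E:first} and \eqref{E:low}, this proves \eqref{E:bounds}, because
\[
\begin{split}
0.133 + 0.043 + 0.001 &< 0.18, \\
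0.182 + 0.5 + 0.016 &< 0.7, \\
0.184 + 0.088 + 0.001 &< 0.28.
\end{split}
\]

For \eqref{E:local}, take $s = N$. We have $|1 - \hat f(u) - u^2/2| \le u^3/2$ because $\bE|\xi|^3 \le 3$.
By \eqref{E:exp}, for $u \le 0.4$ the integrand is at most
\[
\tau^3 \big[\tfrac12 t^3 e^{-0.45t^2} + \tfrac16 t^5 e^{-t^2/2} + \tfrac{7}{24} \tau t^6 e^{-0.45t^2}\big].
\]
This range contributes at most $\tau^4 (1.235 + 1.334 + 0.561)/\pi < \tau^4$.
By \eqref{E:high}, the range $u > 0.4$ contributes at most $0.044\tau^4$.
So \eqref{E:local} holds with $c_3 = 1.05$. \qed

\begin{thebibliography}{BDHP87}

\bibitem[BR60]{BR60}
R.~R. Bahadur and R.~Ranga Rao, \emph{On deviations of the sample mean},
Ann. Math. Statist. \textbf{31} (1960), 1015--1027.

\bibitem[BDHP87]{BDHP87}
M.~E. Bock, P.~Diaconis, F.~W. Huffer and M.~D. Perlman,
\emph{Inequalities for linear combinations of gamma random variables},
Canad. J. Statist. \textbf{15} (1987), 387--395.

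\bibitem[BE14]{BE14}
S.~Bubeck and R.~Eldan,
\emph{The entropic barrier: a simple and optimal universal self-concordant barrier},
arXiv:1412.1587.

\bibitem[DR24]{DR24}
Y.~Davydov and V.~Rotar, \emph{The distribution of argmaximum or a winner problem},
Statist. Probab. Lett. \textbf{211} (2024), 110152.

\bibitem[ERS14]{ERS}
S.~N. Evans, R.~L. Rivest and P.~B. Stark,
\emph{Leading the field: Fortune favors the bold in Thurstonian choice models},
arXiv:1409.5924.

\bibitem[Fel71]{Fel71}
W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II,
2nd ed., Wiley, New York, 1971.

\bibitem[GP99]{GP99}
A.~Gelman and P.~N. Price, \emph{All maps of parameter estimates are misleading},
Stat. Med. \textbf{18} (1999), 3221--3234.

\bibitem[Ibr66]{Ibr66}
I.~A. Ibragimov, \emph{On the accuracy of Gaussian approximation to the distribution functions of
sums of independent variables}, Theory Probab. Appl. \textbf{11} (1966), 559--579.

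\bibitem[KS25]{KS25}
Z.~Kabluchko and P.~Schange, \emph{Angles of orthocentric simplices}, arXiv:2505.05048.

\bibitem[KPB61]{KPB61}
S.~Karlin, F.~Proschan and R.~E. Barlow, \emph{Moment inequalities of P\'olya frequency functions},
Pacific J. Math. \textbf{11} (1961), 1023--1033.

\bibitem[Pro65]{Pro65}
F.~Proschan, \emph{Peakedness of distributions of convex combinations},
Ann. Math. Statist. \textbf{36} (1965), 1703--1706.

\bibitem[Ros62]{Ros62}
B.~Ros\'en, \emph{On the asymptotic distribution of sums of independent identically distributed
random variables}, Ark. Mat. \textbf{4} (1962), 323--332.

\bibitem[Spi60]{Spi60}
F.~Spitzer, \emph{A Tauberian theorem and its probability interpretation},
Trans. Amer. Math. Soc. \textbf{94} (1960), 150--169.

\bibitem[Thu27]{Thu27}
L.~L. Thurstone, \emph{A law of comparative judgment}, Psychol. Rev. \textbf{34} (1927), 273--286.

\bibitem[Wai07]{Wai07}
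H.~Wainer, \emph{The most dangerous equation}, American Scientist \textbf{95} (2007), 249--256.

\bibitem[Yu16]{Yu17}
Y.~Yu, \emph{On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma
random variables}, arXiv:1607.02689.

\bibitem[ZMM26]{ZMM26}
C.~Zhang, B.~Miao and T.~Mao,
\emph{Asymptotic probabilities of attaining the maximum in heterogeneous Gaussian samples},
arXiv:2605.21155.

\end{thebibliography}

\end{document}
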